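# Penalized contrast estimation in functional linear models with non-circular data: the exact cost of the Fourier basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized least squares on trigonometric spaces is known to predict at the minimax rate when the functional regressor is stationary and periodic. We ask what it loses when the curve is a window cut from a stationary signal, so that its two ends do not match. We show that the rate remains minimax, for polynomial and for exponential decay of the spectral density. In the exponential case we compute the exact asymptotic ratio of its maximal risk to the minimax risk. This ratio lies between $\pi/2$ and $2$ for Gevrey curves and equals $1$ for entire curves. The proof rests on a Szegő-type formula for the bias. We also find the critical size of the threshold imposed on the Gram matrix, and we show that adding a vanishing proportion of monomials removes the loss for Gaussian Gevrey curves.

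**Keywords.** Functional linear model, penalized contrast estimator, exact minimax risk, Gibbs phenomenon, arcsine law.

**MSC2020:** 62G05 - 62R10 - 60G10 - 41A25

## 1 Introduction

Daily curves of temperature or pollution are often reduced to their first Fourier coefficients before they enter a regression. The underlying model is
$$Y=\int_0^1\beta(t)X(t)\,dt+\varepsilon, \tag{1}$$
where the slope $\beta$ is to be estimated from an i.i.d. sample $(X_i,Y_i)_{i\le n}$. The reduction is natural for circular data, that is, when $X$ is stationary and periodic, because the Fourier basis then diagonalizes the covariance operator $\Gamma$ (Comte and Johannes (2010)). In that setting Brunel and Roche (2015) prove that least squares on trigonometric spaces, with a penalty proportional to the dimension, predicts at the minimax rate.

They end with an application to ozone curves, for which $X(0)\neq X(1)$, and observe that the method still works. Such a curve is more naturally a window cut from a stationary signal on the real line. Its Fourier coefficients are strongly correlated and decay only like $1/j$, however smooth the signal is. *What does it cost to treat such curves as circular?*

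Existing results do not answer this question. Cardot and Johannes (2010) and Comte and Johannes (2012) treat a fixed basis which need not diagonalize $\Gamma$, but under a link condition which fails for all the processes considered here (Remark 1). Cai and Yuan (2012) and Brunel *et al.* (2016) obtain optimal rates for other estimators, based on roughness penalties or principal components. Meister (2011) obtains sharp minimax constants through asymptotic equivalence. The oracle inequality of Verzelen (2010) holds for any Gaussian design, but leaves the bias to be determined.

This bias is the main difficulty. It is dual to the error of recovering a smooth non-periodic function from its first Fourier coefficients. Hrycak and Gröchenig (2010) and Adcock *et al.* (2014) study the trade-off between accuracy and stability in that problem. We need the exact exponent of the best possible accuracy, which to our knowledge has not been determined.

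We compute the worst-case bias up to a power of the dimension. For a spectral density of order $\exp(-|2\xi|^{2a})$, it follows that the estimator with Mallows' penalty has a maximal risk asymptotically $\rho_a$ times the minimax risk, where
$$\rho_a=\Big(\frac1\pi\int_0^\pi|\cos\theta|^{2a}d\theta\Big)^{-1/(2a)}\ \ (a<\tfrac12),\qquad \rho_{1/2}\approx1.40,\qquad \rho_a=1\ \ (a>\tfrac12).$$
For circular data the ratio is always $1$. The loss occurs at a fixed slope function, and no other choice of the dimension avoids it. The minimax risks used as benchmarks follow by standard arguments from eigenvalue asymptotics going back to Widom (1964); compare Golubev *et al.* (1996). What is new is the behaviour of the Fourier estimator.

Sections 2 and 3 describe the framework and the estimator. Section 4 contains the main results, and Section 5 two consequences for the implementation. The analytic proofs are in Appendix A.

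## 2 Theoretical framework

### 2.1 Properties of the covariance operator

The curve $X$ is centred and $\mathbf E[X(s)X(t)]=\int_{\mathbf R}e^{2\pi i\xi(s-t)}f(\xi)\,d\xi$, where the spectral density $f$ is even, positive and integrable. We consider two regimes.

**Polynomial case.** $f(\xi)\asymp(1+|\xi|)^{-2a}$, with $a>1/2$.

**Exponential case.** $f(\xi)\asymp\exp(-|2\xi|^{2a})$, with $a>0$.

The $j$th real Fourier function has frequency $\lfloor j/2\rfloor$, so these regimes correspond to those of Brunel and Roche (2015).

For $h\in\mathbf L^2([0,1])$, put $[h]_j=\int_0^1h(t)e^{-2\pi ijt}dt$ and
$$Fh(\xi):=\int_0^1h(t)e^{-2\pi i\xi(t-1/2)}dt=\frac{\sin\pi\xi}{\pi}\sum_{j\in\mathbf Z}\frac{[h]_j}{\xi-j}. \tag{2}$$
Then $\|h\|^2=\int|Fh|^2$ and $\|h\|_\Gamma^2:=\langle\Gamma h,h\rangle=\int|Fh|^2f$. In particular $\Gamma$ is injective. Its eigenvalues are denoted by $\lambda_1\ge\lambda_2\ge\cdots$.

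*Remark 1.* In the Fourier basis $(\varphi_j)$, the link condition of Comte and Johannes (2012) implies $\sum_j\|\Gamma\varphi_j\|<\infty$. Here $X(1)-X(0)$ has positive variance, so there is $g\in C_c^\infty(0,1)$ with $\Gamma g(1)\ne\Gamma g(0)$. The function $\Gamma g$ is smooth and its sine coefficients have exact order $1/j$. Hence the series diverges.

### 2.2 Risk—Prediction error

The noise is $\mathcal N(0,\sigma^2)$ and independent of $X$, with $\sigma>0$ known. We assume throughout that, for some $v>0$,
$$\mathbf E\exp\big(\langle h,X\rangle^2/(v^2\|h\|_\Gamma^2)\big)\le2\quad\text{for all }h\ne0. \tag{$\mathcal H$}$$
Gaussian curves satisfy this assumption. For $k,L>0$, define the periodic Sobolev ball and the associated risks by
$$W=\Big\{\beta:\sum_j(1+2\pi|j|)^{2k}|[\beta]_j|^2\le L^2\Big\},\qquad \mathcal R_n(\hat\beta)=\sup_{\beta\in W}\mathbf E\|\hat\beta-\beta\|_\Gamma^2,\qquad \mathcal R_n^*=\inf_{\hat\beta}\mathcal R_n(\hat\beta).$$
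The infimum includes estimators which use the law of $X$.

Our lower bounds for the Fourier estimator hold at the single function
$$\beta^\circ(t)=c_0\sum_{j\ge1}j^{-p}\cos(2\pi jt),$$
where $p>k+1/2$, and $c_0>0$ is small enough that $\beta^\circ\in W$. For $p=2$ this is an affine transform of the slope $t(t-1)$ simulated by Brunel and Roche (2015).

The letters $c,C$ denote positive constants independent of $n$, $m$ and $\beta$. In bounds concerning $\beta^\circ$ they may depend on $p$ and $c_0$.

## 3 Estimation procedure

### 3.1 Least squares on one model

Let $S_m$ be the space of real trigonometric polynomials of degree at most $m$. Its dimension is $D_m=2m+1$, and $\Pi_m$ denotes the $\mathbf L^2$ projection onto it. The estimator $\hat\beta_m$ minimizes $\gamma_n(h)=n^{-1}\sum_i(Y_i-\langle h,X_i\rangle)^2$ over $S_m$. With $\|h\|_n^2=n^{-1}\sum_i\langle h,X_i\rangle^2$, set
$$b_m(\beta)=\inf_{g\in S_m}\|\beta-g\|_\Gamma^2,\qquad \mu_m=\inf_{h\in S_m}\frac{\|h\|_\Gamma^2}{\|h\|^2},\qquad \hat\lambda_m=\inf_{h\in S_m}\frac{\|h\|_n^2}{\|h\|^2}.$$

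### 3.2 Penalized estimator

Let $\mathcal M_n=\{m\ge1:D_m\le\sqrt{n/\ln^3n}\}$ and $\hat{\mathcal M}_n=\{m\in\mathcal M_n:\hat\lambda_m>s_n\}$. For $\kappa>1$, define
$$\hat m\in\arg\min_{m\in\hat{\mathcal M}_n}\big\{\gamma_n(\hat\beta_m)+\kappa\sigma^2D_m/n\big\},\qquad\tilde\beta=\hat\beta_{\hat m},$$
with $\tilde\beta=0$ if $\hat{\mathcal M}_n$ is empty. Unless stated otherwise, $s_n\asymp n^{-2}$. This is the estimator of Brunel and Roche (2015), with the data-driven maximal dimension of their Section 5.1. Mallows' penalty is $\kappa=2$. We write $\bar\kappa=\max(1,\kappa-1)$.

## 4 Main results—Risk bounds

### 4.1 Oracle inequality

We first need an oracle inequality with a precise constant in the variance term. The argument is classical (see Birgé and Massart (2001)).

**Theorem 1.** *Replace $(S_m)$ by any nested sequence of spaces with strictly increasing finite dimensions $D_m$. Suppose that $s_n\asymp n^{-\vartheta}$ for some $\vartheta>0$, or that $X$ is Gaussian and $s_n=0$. Let $\delta>0$. For $n$ large enough, all $\beta\in\mathbf L^2([0,1])$ and all $m\in\mathcal M_n$:*

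1. *If $\mu_m>2s_n$, then*
$$\mathbf E\|\tilde\beta-\beta\|_\Gamma^2\le(\bar\kappa+\delta)\frac{\sigma^2D_m}n+C\Big(b_m(\beta)+\frac{1+\|\beta\|^2}n\Big).$$
2. *If $D_m$ is large enough, then for any rule selecting $\hat m$ in $\hat{\mathcal M}_n$,*
$$\mathbf E\|\tilde\beta-\beta\|_\Gamma^2\ge(1-\delta)\min\{b_m(\beta),\sigma^2D_m/n\}.$$

*Proof.* Let $V$, of dimension $d$, be spanned by $\beta$ and the largest model. Let $\Psi$ be the matrix of $\|\cdot\|_n^2$ in a $\Gamma$-orthonormal basis of $V$. Put $\tau_n=(\ln n)^{-1/2}$ and $\Delta=\{\|\Psi-I\|\le\tau_n\}$. By $(\mathcal H)$ and Bernstein's inequality for each entry,
$$\mathbf P(\Delta^c)\le2d^2e^{-cn\tau_n^2/d^2}\le Cne^{-c\ln^2n}.$$

We always have $\|\tilde\beta\|_n^2\le n^{-1}\sum Y_i^2$. If $s_n>0$, then $\|\tilde\beta\|_\Gamma^2\le\lambda_1\|\tilde\beta\|_n^2/s_n$. If $X$ is Gaussian, then $\|\tilde\beta\|_\Gamma^2\le\operatorname{tr}(\Psi^{-1})\|\tilde\beta\|_n^2$, and the diagonal entries of $\Psi^{-1}$ have the law of $n/\chi^2_{n-d+1}$. In both cases Hölder's inequality shows that $\Delta^c$ contributes at most $C(1+\|\beta\|^2)/n$ to the risk.

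Now condition on a design in $\Delta$. Let $P_l$ be the projection of $\mathbf R^n$ onto $\{(\langle h,X_i\rangle)_i:h\in S_l\}$, which has rank $D_l$. With $e=(\varepsilon_i/\sigma)_i$ and $y=(\langle\beta,X_i\rangle/\sigma)_i$, put
$$B_l=|y-P_ly|^2,\qquad Z_l=\langle e,y-P_ly\rangle,\qquad\chi_l=|P_le|^2.$$
In units of $\sigma^2/n$, the criterion equals $|e|^2+B_l+2Z_l-\chi_l+\kappa D_l$, and $\|\hat\beta_l-\beta\|_n^2$ equals $B_l+\chi_l$. For small $x>0$, let
$$T=\max_{l\in\mathcal M_n}\big\{(|\chi_l-D_l|-xD_l)_++(2|Z_l|-xB_l-xD_l)_+\big\}.$$
Here $\chi_l\sim\chi^2_{D_l}$, and $2|Z_l|\le xB_l+N_l^2/x$ with $N_l$ standard normal. Summing exponential tails over $l$ gives $\mathbf ET\le C(x)$.

If $\mu_m>2s_n$, then $m\in\hat{\mathcal M}_n$ on $\Delta$. Comparing the criteria at $\hat m$ and $m$ gives
$$(1-x)B_{\hat m}+(\kappa-1-2x)D_{\hat m}\le(1+x)B_m+(\kappa-1+2x)D_m+2T.$$
With $A=\max\{1/(1-x),(1+x)/(\kappa-1-2x)\}$, it follows that
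$$B_{\hat m}+\chi_{\hat m}\le A\big[(1+x)B_m+(\kappa-1+2x)D_m+2T\big]+T.$$
Now $A(\kappa-1+2x)\to\bar\kappa$ as $x\to0$, and $\mathbf EB_m\le nb_m(\beta)/\sigma^2$. On $\Delta$, the two squared norms agree on $V$ up to factors $1\pm\tau_n$. This proves Assertion 1.

The loss of any element of $S_m$ is at least $b_m(\beta)$. On $\Delta$, the loss of $\hat\beta_l$ with $l>m$ is at least $\sigma^2\chi_m/(n(1+\tau_n))$. Assertion 2 follows since $\mathbf E\min(1,\chi_m/D_m)\ge1-\sqrt{2/D_m}$. □

### 4.2 A Szegő-type formula for the bias

Let $\omega_s$ be the arcsine law on $[-s,s]$, that is, the law of $s\cos\theta$ for uniform $\theta$. Let $G_s(\xi)=\operatorname{arccosh}(\max(1,|\xi|/s))$. We consider spectral densities such that
$$f\asymp e^{-2Q},\qquad Q=\int_0^\infty G_s\,d\eta(s), \tag{3}$$
where $\eta$ is a positive, atomless, locally finite measure with $\int_0^1s^{-\zeta}d\eta(s)<\infty$ for some $\zeta\in(0,1/2]$. By scaling, the exponential case corresponds to $d\eta(s)=Cs^{2a-1}ds$. Define
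$$\Lambda_m(r)=2\int Q\,d\omega_r+4\int_r^m\operatorname{arccosh}(y/r)\,dy,\qquad\Lambda_m=\min_{1\le r\le m}\Lambda_m(r).$$

**Theorem 2.** *For all $m\ge2$ and all $\beta\in\mathbf L^2([0,1])$:*

1. *In the polynomial case, $b_m(\beta)\le Cm^{-2a}\|\beta-\Pi_m\beta\|^2$.*
2. *Under (3), $b_m(\beta)\le m^Ce^{-\Lambda_m}\|\beta\|^2$ and $b_m(\beta^\circ)\ge m^{-C}e^{-\Lambda_m}$.*

The proof is in Appendix A. In the exponential case, let $c_a=\pi^{-1}\int_0^\pi|\cos\theta|^{2a}d\theta$. Then
$$\Lambda_m(r)=c_a(2r)^{2a}+4\big[m\operatorname{arccosh}(m/r)-\sqrt{m^2-r^2}\big].$$

- If $a<1/2$, the minimizer satisfies $r\sim m$, since the bracket is at least $c(\delta)m$ for $r\le(1-\delta)m$.
- If $a=1/2$, differentiation gives $m/r=\sqrt{1+\pi^{-2}}$.
- If $a>1/2$, the bracket is $m\ln(m/r)+O(m)$, and $r=m^{1/(2a)}$ is optimal up to $O(m)$.

Therefore
$$\Lambda_m\sim\begin{cases}c_aD_m^{2a}&\text{if }a<1/2,\\ 2\operatorname{arcsinh}(1/\pi)\,D_m&\text{if }a=1/2,\\ (2-1/a)\,D_m\ln D_m&\text{if }a>1/2.\end{cases} \tag{4}$$
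For circular data the bias is governed by $f(m)$. For $a<1/2$, formula (4) replaces $f(m)$ by the geometric mean of $f$ under the arcsine law on $[-m,m]$.

*Remark 2.* By duality, $\sup_{\|\beta\|\le1}b_m(\beta)$ is the supremum of $\|g\|^2$ over the functions $g\perp S_m$ in the unit ball of the reproducing kernel space of $X$. This is the squared error of optimal recovery on that ball from $D_m$ Fourier coefficients. Thus (4) gives the exact exponent with which the Gibbs phenomenon can be resolved from exact data, for these classes of Gevrey ($a<1/2$), analytic ($a=1/2$) and entire ($a>1/2$) functions.

### 4.3 Rates and exact constants over Sobolev spaces

Let $K(x)=\int_0^{\pi/2}(1-x^2\sin^2\theta)^{-1/2}d\theta$. For $a=1/2$ only, we use the following theorem of Widom (1964). For $t>0$, the eigenvalues of the kernel $\int e^{iu(x-y)-t|u|}du$ on $\mathbf L^2([-1,1])$ satisfy
$$\ln\lambda_j\sim-w(t)\,j,\qquad w(t)=\pi\,\frac{K(\operatorname{sech}(\pi/t))}{K(\tanh(\pi/t))}. \tag{5}$$
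After rescaling to $[0,1]$, the density $e^{-2|\xi|}$ corresponds to $t=2/\pi$. Write $w_0=w(2/\pi)\approx0.877$, and define $d_n$ and $\rho_a$ as follows.

| | $d_n$ | $\rho_a$ |
|---|---|---|
| $a<1/2$ | $(\ln n)^{1/(2a)}$ | $c_a^{-1/(2a)}$ |
| $a=1/2$ | $(\ln n)/w_0$ | $w_0/(2\operatorname{arcsinh}(1/\pi))$ |
| $a>1/2$ | $\dfrac{a\ln n}{(2a-1)\ln\ln n}$ | $1$ |

**Theorem 3.** *Let $k,L>0$ and $\kappa>1$.*

**Polynomial case.** *We have $\mathcal R_n(\tilde\beta)\asymp\mathcal R_n^*\asymp n^{-(2k+2a)/(2k+2a+1)}$.*

**Exponential case.** *We have $\mathcal R_n^*\sim\sigma^2d_n/n$ and*
$$(\rho_a-o(1))\,\mathcal R_n^*\le\mathbf E_{\beta^\circ}\|\tilde\beta-\beta^\circ\|_\Gamma^2\le\mathcal R_n(\tilde\beta)\le(\bar\kappa\rho_a+o(1))\,\mathcal R_n^*.$$
*In particular, $\mathcal R_n(\tilde\beta)/\mathcal R_n^*\to\rho_a$ for $1<\kappa\le2$. The first inequality holds for any rule selecting $\hat m$.*

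*Remark 3.* On $(0,1/2)$, the ratio $\rho_a$ decreases from $2$ to $\pi/2$. For the exponent $a=1/4$ simulated by Brunel and Roche (2015), it is about $1.72$. For circular data with eigenvalues $f(l)$, $l\in\mathbf Z$, one has $\mu_m\asymp f(m)$ and $b_m\le Cf(m)$ on $W$. The proof below then gives $\mathcal R_n(\tilde\beta)\sim\mathcal R_n^*\sim\sigma^2(\ln n)^{1/(2a)}/n$ for every $a>0$ and $1<\kappa\le2$. So without periodicity, the minimax risk is unchanged for $a<1/2$ but the estimator no longer attains it. For $a>1/2$ the minimax rate is slower, but the estimator remains exactly minimax.

The proof uses three lemmas, established in Appendix A. Let $S_m^+$ be the sum of $S_m$ and the space of algebraic polynomials of degree at most $q_m=\lfloor m/\ln(m+2)\rfloor$. Its dimension is $D_m+q_m\sim D_m$.

**Lemma 1.** *In both cases, $\mu_m\ge cf(m+1)$. In the exponential case, $\ln\mu_m\sim-D_m^{2a}$ if $a<1/2$, and $\ln\mu_m\ge-(2-1/a)D_m\ln D_m-CD_m$ if $a>1/2$.*

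**Lemma 2.** *In the exponential case with $a<1/2$, uniformly over $h$ orthogonal to $S_m^+$ in $\mathbf L^2$,*
$$\|h\|_\Gamma^2\le\exp\big(-(1-o(1))D_m^{2a}\big)\|h\|^2.$$

**Lemma 3.** *If $W\supset\{h\in V:\|h\|_\Gamma^2\le A\}$ for a space $V$ of dimension $D$, then $\mathcal R_n^*\ge D/(n\sigma^{-2}+\pi^2D/A)$. In particular, one may take $V=S_m$ and $A=L^2(1+2\pi m)^{-2k}\mu_m$.*

*Proof of Theorem 3.* In the polynomial case take $m\asymp n^{1/(2k+2a+1)}$. Then $m\in\mathcal M_n$ and $\mu_m\ge cm^{-2a}>2s_n$. By Theorem 2, $b_m\le Cm^{-2a-2k}$ on $W$. Theorem 1 gives the upper bound and Lemma 3 the lower bound.

We turn to the exponential case and fix a small $\delta>0$.

*Risk of $\tilde\beta$.* Take $D_m\sim(1+\delta)\rho_ad_n$. By Theorem 2 and (4), $\sup_Wb_m=o(1/n)$. By Lemma 1, $\limsup(-\ln\mu_m/\ln n)$ is at most $1+\delta$ times
$$1/c_a<\pi/2,\qquad 1/(2\operatorname{arcsinh}(1/\pi))<1.6,\qquad\text{or}\qquad1$$
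in the three respective cases. Hence $\mu_m>2s_n$, and Theorem 1 gives $\mathcal R_n(\tilde\beta)\le(\bar\kappa+o(1))\sigma^2D_m/n$.

Next take $D_m\sim(1-\delta)\rho_ad_n$. Then $b_m(\beta^\circ)\ge n^{-1+c}$, so the risk at $\beta^\circ$ is at least $(1-o(1))\sigma^2D_m/n$. Since $\delta$ is arbitrary, it only remains to show that $\mathcal R_n^*\sim\sigma^2d_n/n$.

*Upper bound on $\mathcal R_n^*$.* For $a>1/2$, use $\tilde\beta$ with $\kappa=2$. For $a<1/2$, Lemmas 1 and 2 and the min-max principle give $\ln\lambda_j\sim-j^{2a}$. For $a=1/2$, (5) gives $\ln\lambda_j\sim-w_0j$. In these two cases apply Theorem 1, with $\kappa=2$, to the spans of the first $j$ eigenfunctions of $\Gamma$. At $j\sim(1+\delta)d_n$, the bias is at most $L^2\lambda_j=o(1/n)$, and $\lambda_j>2s_n$.

*Lower bound on $\mathcal R_n^*$.* For $a\ne1/2$, use Lemma 3 with $V=S_m$ and $D_m\sim(1-\delta)d_n$. Lemma 1 gives $A\ge n^{-1+c}$, which suffices.

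For $a=1/2$, let $\Gamma'$ be the operator with spectral density $e^{-2(1+\delta)|\xi|}$, with eigenvalues $\lambda_j'$, and let $k'=\lceil k\rceil$. Consider the functions $g$ in the span of its first $j$ eigenfunctions which are orthogonal to all polynomials of degree less than $k'$. They form a space of dimension at least $j-k'$.

The $k'$-fold primitive $h$ of such a $g$, started at $0$, vanishes at both endpoints together with its first $k'-1$ derivatives. Hence its periodic Sobolev norm is at most $C\|g\|$, and $|Fh(\xi)|=|2\pi\xi|^{-k'}|Fg(\xi)|$. It follows that
$$\|h\|_\Gamma^2\ge c\|g\|_{\Gamma'}^2\ge c\lambda_j'\|g\|^2.$$
Lemma 3 therefore applies with $A=c\lambda_j'$. Take $j\sim(1-\delta)(\ln n)/w(2(1+\delta)/\pi)$, use (5), and let $\delta\to0$. □

## 5 Consequences for the implementation

### 5.1 Size of the threshold

For circular data, the threshold $s_n$ is only a technical safeguard. Without periodicity it has a critical exponent.

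**Theorem 4.** *Consider the exponential case with $a<1/2$, and let $s_n\asymp n^{-\vartheta}$. If $\vartheta>1/c_a$, the conclusion of Theorem 3 holds. If $0<\vartheta<1/c_a$, then*
$$\mathcal R_n(\tilde\beta)=n^{-\vartheta c_a+o(1)}.$$

*Proof.* For $\vartheta>1/c_a$ the previous proof is unchanged. Let $\vartheta<1/c_a$. If $D_m^{2a}\sim(1-\delta)\vartheta\ln n$, then $\mu_m>2s_n$ by Lemma 1, and Theorems 1 and 2 give the upper bound.

If $D_m^{2a}\sim(1+\delta)\vartheta\ln n$, Markov's inequality gives $\mathbf P(\hat\lambda_m\ge s_n)\le\mu_m/s_n\to0$. Since $\hat\lambda_l$ is nonincreasing in $l$, we have $\tilde\beta\in S_m$ with probability tending to one. Its loss at $\beta^\circ$ is then at least $b_m(\beta^\circ)=n^{-(1+\delta)\vartheta c_a+o(1)}$. □

Since $1<1/c_a<\pi/2$, the threshold of order $n^{-2}$ of Brunel and Roche (2015) is always small enough. The threshold $1/n$ used by Comte and Johannes (2012) under their link condition never is. For $a=1/4$ it limits the rate to about $n^{-0.76}$, however the dimension is selected.

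### 5.2 Removing the loss

Adding monomials to a trigonometric fit is a classical boundary correction (Eubank and Speckman (1990)). Here a vanishing proportion of them restores the exact constant.

**Theorem 5.** *Let $X$ be Gaussian. Define $\tilde\beta^+$ as in Section 3 from the spaces $S_m^+$ and their dimensions, with $s_n=0$ and $1<\kappa\le2$. Then $\mathcal R_n(\tilde\beta^+)\asymp\mathcal R_n^*$ in both regimes. In the exponential case with $a\neq1/2$, $\mathcal R_n(\tilde\beta^+)\sim\mathcal R_n^*$.*

*Proof.* Since $S_m^+\supset S_m$ and $\dim S_m^+\sim D_m$, the upper bounds of Theorem 3 carry over. For $a<1/2$, apply Lemma 2 to the residual of the $\mathbf L^2$ projection of $\beta$ onto $S_m^+$. The bias is then $o(1/n)$ when $D_m\sim(1+\delta)d_n$, and Theorem 1 concludes. □

## A Technical lemmas and proofs

All the estimates of $\|\cdot\|_\Gamma$ below are unaffected by constant factors in $f$. We therefore take $f$ equal to its model, $(1+|\xi|)^{-2a}$ or $e^{-2Q}$, which is nonincreasing on $[0,\infty)$.

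We use several ideas from weighted potential theory. Up to normalization, $\Lambda_m(r)$ is a Mhaskar–Saff functional (Saff and Totik (1997)). The representation of an equilibrium measure as a mixture of arcsine laws is due to Buyarov and Rakhmanov (1999). The lower bound combines the geometric-mean argument of Szegő (1939) with the interpolation formula for Markov functions (Gonchar and López (1978)).

The only fact we need from this theory is that $\int\ln|z-y|\,d\omega_s(y)=\ln(s|u|/2)$ when $z=s(u+1/u)/2$ and $|u|\ge1$. For real $\xi$, this formula and Fubini's theorem give
$$\int\ln|\xi-y|\,d\omega_s(y)=\ln(s/2)+G_s(\xi),\qquad\int G_s\,d\omega_r=\ln_+(r/s). \tag{6}$$

For $r\ge1$ and $\phi\ge0$ we also have
$$\ln\int_{-r}^r\phi(\xi)\sin^2(\pi\xi)\,d\xi\ge\int\ln\phi\,d\omega_r-C. \tag{7}$$
To see this, write $d\xi=\pi\sqrt{r^2-\xi^2}\,d\omega_r$ and apply Jensen's inequality. The factor $\pi\sqrt{r^2-\xi^2}$ contributes $\ln(\pi r/2)\ge0$. The integral $\int\ln|\sin\pi\xi|\,d\omega_r$ is bounded by Hölder's inequality, since the integrand has $\mathbf L^3([-r,r])$ norm $O(r^{1/3})$ and the density has $\mathbf L^{3/2}$ norm $O(r^{-1/3})$.

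The upper bounds of Theorem 2 reduce to the construction of a rational function.

**Lemma 4.** *Let $R$ be an even real rational function whose poles are simple and belong to $\{-m,\dots,m\}$. Suppose that $R$ is nonincreasing on $(m,\infty)$, with limit $1$. Then*
$$b_m(\beta)\le CM\|\beta-\Pi_m\beta\|^2,\qquad M:=\sup_{0\le\xi\le m+1/2}f(\xi)R(\xi)^2\sin^2(\pi\xi).$$

*Proof.* Define $h$ by $[h]_j=[\beta]_j/R(j)$ for $|j|>m$, and $[h]_j=0$ otherwise. Then $\|h\|\le\|\beta-\Pi_m\beta\|$. For $|j|>m$, partial fractions give
$$\frac{R(\xi)}{R(j)(\xi-j)}=\frac1{\xi-j}+\sum_{|l|\le m}\frac{\operatorname{res}_lR}{R(j)(l-j)}\,\frac1{\xi-l}.$$
Multiply by $[\beta]_j$ and sum over $j$. By (2), $R\cdot Fh=F(\beta-g)$ for a trigonometric polynomial $g$ of degree at most $m$, which is real because $R$ is even and real. Thus $b_m(\beta)\le\int fR^2|Fh|^2$.

For $|\xi|\ge m+1/2$, monotonicity gives $fR^2\le M$, so this range contributes at most $M\|h\|^2$. If $|l|\le m<|j|$ and $|\xi-l|\le1/2$, then $|\xi-j|\ge|l-j|/2$. The remaining range therefore contributes at most
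$$\frac{4M}{\pi^2}\sum_{|l|\le m}\Big(\sum_{|j|>m}\frac{|[h]_j|}{|j-l|}\Big)^2\le CM\|h\|^2,$$
by Hilbert's inequality applied separately to $j>m$ and $j<-m$. □

*Proof of Theorem 2, Assertion 1.* We may assume $m$ large. Let $q=\lceil a/2\rceil$. Choose probability vectors $p^{(1)},\dots,p^{(q)}$ on $\mathbf Z$, with disjoint supports in $[m/2,m]$, such that $p_l^{(i)}\le C/m$ and $|p^{(i)}_{l+1}-p^{(i)}_l|\le C/m^2$ for all $l$. Tent functions will do. Put
$$R=\prod_{i=1}^qR_i,\qquad R_i(\xi)=\sum_lp_l^{(i)}\frac{\xi^2}{\xi^2-l^2}=\frac\xi2\sum_lp_l^{(i)}\Big(\frac1{\xi-l}+\frac1{\xi+l}\Big).$$
This function satisfies the conditions of Lemma 4. Let $0\le\xi\le m+1/2$, and let $l_0$ be an integer nearest to $\xi$. We claim that
$$|R_i(\xi)|\le C(\xi/m)^2\Big(1+\mathbf 1_{\{p^{(i)}_{l_0}>0\}}|\xi-l_0|^{-1}\Big).$$
For $\xi\le m/4$ this is immediate. Otherwise, pair the terms $l=l_0\pm u$ in $\sum_lp_l^{(i)}/(\xi-l)$. Each pair is $O(m^{-2}+m^{-1}u^{-2})$, and the sum over $1\le u\le m+1$ is $O(1/m)$. The terms in $1/(\xi+l)$ also sum to $O(1/m)$, which proves the claim.

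The indicator is nonzero for at most one $i$. Hence $|R(\xi)\sin\pi\xi|\le C(\xi/m)^{2q}$. Since $4q\ge2a$, we get $M\le Cm^{-2a}$. □

*Proof of Theorem 2, Assertion 2, upper bound.* We may again assume $m$ large.

*Step 1: a measure.* Lebesgue measure on $[-m,m]$ equals $\int_0^m\omega_s\,d\eta_0(s)$, where $d\eta_0(s)=2s(m^2-s^2)^{-1/2}ds$. By continuity there is $r\in[1,m]$ with $\eta((0,r])=\eta_0([r,m])$. Define
$$\nu=\int_0^r\omega_s\,d(\eta_0+\eta)(s).$$
This symmetric measure has mass $2m$. It is obtained from Lebesgue measure by replacing arcsine laws by narrower ones, so $\nu([0,y])\ge y$ for $0\le y\le m$. For an interval $I$ we have $\omega_s(I)\le(|I|/s)^\zeta$, and hence
$$\nu(I)\le Cm|I|^\zeta. \tag{8}$$

Let $U(\xi)=\int\ln|\xi-y|\,d\nu(y)-\int_{-m}^m\ln|\xi-y|\,dy$. By (6) and the choice of $r$,
$$U(\xi)=\int_0^r\big(\ln(s/r)+G_s(\xi)\big)d\eta(s)-\int_r^m\big(\ln(s/r)+G_s(\xi)\big)d\eta_0(s).$$
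By (6) again, $\int_0^r\ln(r/s)\,d\eta=\int Q\,d\omega_r$ and $\int_r^m\ln(s/r)\,d\eta_0=\int_{-m}^mG_r(y)\,dy$. As $G_s\ge0$, we obtain
$$U(\xi)\le Q(\xi)-\Lambda_m(r)/2\le Q(\xi)-\Lambda_m/2\quad\text{for all }\xi\in\mathbf R. \tag{9}$$

*Step 2: discretization.* For $0\le t\le m$, define $x(t)\in[0,r]$ by $\nu([0,x(t)])=t$. Then $x(t)\le t$, so
$$R(\xi)=\prod_{l=1}^m\frac{\xi^2-x(l)^2}{\xi^2-l^2}$$
satisfies the conditions of Lemma 4. Fix a non-integer $\xi\in[0,m+1/2]$ with $R(\xi)\neq0$, and put
$$\psi(t)=\ln\frac{4m^2}{|\xi^2-x(t)^2|},\qquad\psi_0(t)=\ln\frac{4m^2}{|\xi^2-t^2|}.$$
Both functions are nonnegative and unimodal on $[0,m]$. Moreover
$$\ln|R(\xi)|=\sum_{l=1}^m(\psi_0(l)-\psi(l)),\qquad U(\xi)=\int_0^m(\psi_0-\psi).$$

Let $J$ be a unit interval with integer endpoints which contains the peak of $\psi$. By monotonicity on each side, $\sum_l\psi(l)\ge\int_0^m\psi-\int_J\psi$. By (8) and $|\xi^2-x(t)^2|\ge|\xi-x(t)|^2$,
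$$\int_J\psi\le\ln(4m^2)+2\int_0^\infty\min(1,Cme^{-\zeta u})\,du\le C\ln m.$$

Similarly, $\sum_l\psi_0(l)$ is at most $\int_0^m\psi_0$ plus the one or two terms adjacent to the peak of $\psi_0$. The exponential of the sum of these terms is at most $Cm^4/|\sin\pi\xi|$.

Therefore $|R(\xi)\sin\pi\xi|\le m^Ce^{U(\xi)}$. By (9), $M\le m^Ce^{-\Lambda_m}$, and Lemma 4 concludes. □

*Proof of Theorem 2, Assertion 2, lower bound.* Fix $r\in[1,m]$, and let $g\in S_m$ minimize $\int_{-r}^r|F(\beta^\circ-g)|^2f$. By (2), cosines have real transforms and sines have purely imaginary ones, so $g$ has no sine terms. Thus
$$F(\beta^\circ-g)(\xi)=\frac{\xi\sin\pi\xi}\pi H(\xi^2),\qquad H(z)=\sum_{j>m}\frac{c_0j^{-p}}{z-j^2}+\sum_{l=0}^m\frac{u_l}{z-l^2},$$
where the minimization is over all real $u_0,\dots,u_m$.

Let $A(z)=\prod_{l=0}^m(z-l^2)$. Varying the $u_l$ adds to $AH$ an arbitrary polynomial of degree at most $m$. At the minimum, the continuous function $AH$ is therefore orthogonal to these polynomials, for a weight which is positive almost everywhere on $[0,r^2]$. It must have $m+1$ distinct zeros $z_0,\dots,z_m$ in that interval.

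With $B(z)=\prod_{l=0}^m(z-z_l)/A(z)$, we have
$$H(z)=B(z)\sum_{j>m}\frac{c_0j^{-p}}{B(j^2)(z-j^2)}. \tag{10}$$
Indeed, by partial fractions the right-hand side has the same form as $H$. The difference of the two sides, multiplied by $A$, is then a polynomial of degree at most $m$ which vanishes at every $z_l$.

For $z\in[0,r^2]$, all terms of the sum in (10) have the same sign. Keep only $j=2m^2$, for which $0<B(j^2)\le(1-1/(4m^2))^{-m-1}\le2$. This gives $|H(z)|\ge m^{-C}|B(z)|$.

The zeros $\pm\sqrt{z_l}$ lie in $[-r,r]$. Hence, by (6),
$$\int\ln|B(\xi^2)|\,d\omega_r(\xi)=-2\sum_{l=0}^mG_r(l)\ge-2\int_r^m\operatorname{arccosh}(y/r)\,dy-2\ln(2m).$$
Also $\int\ln|\xi|\,d\omega_r\ge-\ln2$. Inequality (7) now yields $\ln b_m(\beta^\circ)\ge-\Lambda_m(r)-C\ln m$, uniformly in $r$. It remains to optimize over $r$. □

*Proof of Lemma 1.* For $0<x\le1/4$, consider the matrix $T_x=(1/(l-j+x))_{|l|,|j|\le m}$. Its symmetric part has diagonal entries $1/x$ and off-diagonal entries $x/(x^2-(l-j)^2)$. The latter have absolute row sums at most $4x$. Hence the smallest singular value of $T_x$ is at least $1/x-4x\ge3/(4x)$. By (2),
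$$\sum_{|l|\le m}|Fh(l+x)|^2\ge c\|h\|^2\quad\text{for all }h\in S_m.$$
Integrating in $x$ gives $\mu_m\ge cf(m+1)$.

*Case $a<1/2$.* Only an upper bound on $\mu_m$ is missing. Let $q=\lfloor\delta m\rfloor$ with $\delta<1/4$, and let $h(t)=\sin^{2q}(\pi t)\cos(2\pi(m-q)t)$. Then $h\in S_m$ and $\|h\|^2\ge c/m$. By (2), the transform of $\sin^{2q}(\pi t)$ has modulus
$$\frac{(2q)!\,|\sin\pi\xi|}{4^q\pi\prod_{|l|\le q}|\xi-l|},$$
which is at most $4^{-q}$ for $|\xi|\ge3q$. So $|Fh(\xi)|\le4^{-q}$ for $|\xi|\le m-4q$, and $\mu_m\le Cm16^{-q}+f(m-4q)$. Let $m\to\infty$ and then $\delta\to0$.

*Case $a>1/2$.* Let $r=m^{1/(2a)}$. For $h\in S_m$, write
$$Fh(\xi)=\frac{\sin(\pi\xi)\,P(\xi)}{\pi\prod_{|l|\le m}(\xi-l)},\qquad\deg P\le2m,$$
and put $M_P=\exp\int\ln|P|\,d\omega_r$. For $z\in\mathbf C$ and $|l|\le m$,
$$\exp\int\ln|z-\xi|\,d\omega_r(\xi)\ge\frac{\max(r,|z|)}2\ge\frac r{4m}|l-z|.$$
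Applying this to each zero of $P$ gives $|P(l)|\le(4m/r)^{2m}M_P$. Since $|[h]_l|=|P(l)|/((m-l)!\,(m+l)!)$, we obtain $\|h\|^2\le C^mr^{-4m}M_P^2$.

On the other hand, (7) and $f(r)\ge C^{-m}$ give $\|h\|_\Gamma^2\ge C^{-m}m^{-4m}M_P^2$. Hence $\mu_m\ge C^{-m}(r/m)^{4m}$, which is the claim. □

*Proof of Lemma 2.* Since $h\perp S_m$, the function $H(z)=\sum_{|j|>m}[h]_j/(z-j)$ satisfies $Fh(z)=\pi^{-1}\sin(\pi z)H(z)$. It is analytic for $|z|<m+1$ and bounded by $C\|h\|$ for $|z|\le m$.

Orthogonality to polynomials makes $Fh$ vanish to order $q_m+1$ at $0$, so $H$ vanishes to order $q_m$. By Schwarz's lemma, $|Fh(\xi)|\le C\|h\|(|\xi|/m)^{q_m}$ for real $|\xi|\le m$. For every $\delta\in(0,1)$, it follows that
$$\|h\|_\Gamma^2\le C\big[(1-\delta)^{2q_m}+f((1-\delta)m)\big]\|h\|^2.$$
The result follows because $q_m/m^{2a}\to\infty$. □

*Proof of Lemma 3.* Take coordinates in a $\Gamma$-orthonormal basis of $V$. The sample has Fisher information $n/\sigma^2$ for each coordinate. Give the coordinates independent cosine-squared priors on $[-\sqrt{A/D},\sqrt{A/D}]$, each with Fisher information $\pi^2D/A$. This prior is supported in $W$.

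By the van Trees inequality (Gill and Levit (1995)), the Bayes quadratic risk of each coordinate is at least the inverse of the sum of these two informations. Summing over the coordinates and using Bessel's inequality completes the proof. □
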